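\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\GP}{\mathsf{GPower}}
\newenvironment{proof}{{\it Proof.}}{\hspace{\stretch{1}} $\square$\medskip}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}

\begin{document}

\title{Tight round lower bounds for stationary points\\ in sparse principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $T$ iterations, the generalized power method of Journ\'ee, Nesterov, Richt\'arik and Sepulchre for penalized sparse PCA reduces a first-order optimality measure to $O(1/T)$ times the initial gap. We show that this worst-case rate is optimal, up to a constant factor, among all randomized methods that access the data through matrix--vector products and return a point at least as good as the starting point. This remains true if the method may compute $Q$ products in parallel in each of $T$ rounds. The result covers the $\ell_1$ and cardinality penalties, in both single-unit and block form. The hard matrices have size polynomial in $T$, $Q$ and the number of components; their spectral norm is not restricted. For single-unit problems of unrestricted size we also determine the cost of reaching a small relative tolerance $\varepsilon$. It is $\Theta(\varepsilon^{-1}\log R)$ rounds, where $R\ge2$ bounds the ratio of the optimal value to the initial value.
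\end{abstract}

\section{Introduction}

\emph{Sparse principal component analysis} (sparse PCA) looks for a combination of a few columns of a data matrix $A=[a_1,\dots,a_n]\in\R^{p\times n}$ that has large variance. \citet{JNRS} reduce its $\ell_1$-penalized and cardinality-penalized versions to maximizing, over the unit sphere of $\R^p$, the convex function
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^n[\,|a_i^Tx|-\gamma]_+^2\qquad\text{or}\qquad f(x)=\sum_{i=1}^n[(a_i^Tx)^2-\gamma]_+ .
\end{equation}
Their \emph{generalized power method} ($\GP$) is the iteration $x_{k+1}=f'(x_k)/\|f'(x_k)\|$. With $f^*$ the optimal value and $\Delta(x)=\|f'(x)\|-f'(x)^Tx$ the measure of stationarity, their Theorem~1 gives
\begin{equation}\label{eq:upper}
\min_{0\le i\le k}\Delta(x_i)\le\frac{f^*-f(x_0)}{k+1}.
\end{equation}

For $\gamma=0$ this is the power method, which is far from the best use of matrix--vector products. By convexity $\Delta(x)\le f^*-f(x)$, and $k$ Lanczos steps from a random start bring the expected value of the right-hand side down to $O(f^*\log^2p/k^2)$ \citep{KW}. One may hope for a similar gain when $\gamma>0$, through momentum, through maximizing $f$ over the span of all earlier gradients, or through multiplying large blocks of vectors at once. We show that in the worst case none of this improves the order of (\ref{eq:upper}).

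\bigskip
Lower bounds for stationary points are well developed for \emph{black-box} objectives. \citet{CDHS} prove that gradient descent is optimal for smooth nonconvex functions, and \citet{ZHTS} study the same question with many parallel queries per round. Since $\Delta$ behaves like a squared gradient norm, the exponent is that of (\ref{eq:upper}). \citet{HMT} obtain this exponent for deterministic methods and a quadratic objective on a specially designed polytope, and \citet{GT} exhibit slow convergence of the related difference-of-convex algorithm. These results do not apply here. Their hard problems are not of the form (\ref{eq:f}), and a product with $A$ reveals more than a gradient does, since it can return columns that are inactive at every point visited so far.

In the \emph{matrix--vector} model, \citet{SER} prove that Lanczos-type rates are optimal for ordinary PCA, also with batched queries, and \citet{WF} prove randomized lower bounds for matrix games. Hardness results for sparse PCA, such as those of \citet{BR} and \citet{MI}, concern detection or global optimization. \citet{CMW} bound the estimation error of a class of first-order methods after a fixed number of steps. We know of no published lower bound that matches (\ref{eq:upper}) for the objectives (\ref{eq:f}).

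\bigskip
We consider randomized methods that run for $T$ rounds, compute $Q$ arbitrary products with $A$ or $A^T$ in each round, and return a point no worse than $x_0$. Some such requirement is needed, because the minimizers of $f$ on the sphere are stationary. We prove the following for both penalties (Section~\ref{sec:main}).
\begin{itemize}
\item On matrices of size polynomial in $T$ and $Q$, no method guarantees $\Delta<cf^*/T$, where $c>0$ is an absolute constant. This holds even if $x_0$ is the default starting point of $\GP$ and is within five percent of the optimal value (Theorem~\ref{thm:poly}). No logarithmic factor is lost, and $c$ does not depend on $Q$.
\item On matrices of unrestricted size with $f^*\le Rf(x_0)$, reaching $\Delta(x)\le\varepsilon f(x)$ takes $\Theta(\varepsilon^{-1}\log R)$ rounds, for $R\ge2$ and small $\varepsilon$ (Theorem~\ref{thm:log}).
\item The order of (\ref{eq:upper}) is also optimal for the two block formulations, again in polynomial size (Theorem~\ref{thm:block}).
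\end{itemize}
As in (\ref{eq:upper}), no bound is imposed on the spectral norm of $A$.

The proof has two parts. Section~\ref{sec:hide} surrounds the columns of a prescribed objective with decoys, so that a round of products uncovers only one new level of its structure. It uses the Gaussian conditioning argument of \citet{SER} and the sequentially revealed random directions of \citet{Nem} and \citet{WS}. Section~\ref{sec:obj} builds objectives whose good stationary points all lie at the last levels. They play the role of the chain function of \citet{CDHS}, but must be assembled from thresholded squares with positive weights.

\bigskip
\textbf{Notation.} Norms are Euclidean, $[t]_+=\max\{t,0\}$ and $\psi(t)=[\,|t|-1]_+^2$. In estimates, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\Delta_F$ for the measure $\Delta$ of a function $F$. Auxiliary symbols are local to the construction in which they appear.

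\section{The problem and its oracle}\label{sec:model}

By scaling $A$ we take $\gamma=1$. For the cardinality penalty, $f'(x)$ is a subgradient, and our lower bounds hold for every choice of it. The block objective is $f_m(X)=\sum_{j=1}^mf(x_j)$, where $X$ has orthonormal columns $x_1,\dots,x_m$. Its measure is $\Delta(X)=\max\{\langle f_m'(X),Y-X\rangle: Y^TY=I_m\}$. These are the objectives of Algorithms 2--5 of \citet{JNRS}.

\bigskip
\textbf{Methods.} A \emph{$(T,Q)$-method} receives the starting point and works in rounds $0,\dots,T-1$. In each round it chooses at most $Q$ vectors $x\in\R^p$ or $z\in\R^n$ and receives the exact products $A^Tx$ or $Az$. It then outputs a feasible point $\hat x$. Its choices are arbitrary measurable functions of a random seed and of the answers from earlier rounds.

\bigskip
\textbf{Upper bounds.} A gradient costs two rounds with $Q=1$, or $Q=m$ in the block case. So (\ref{eq:upper}) gives $\Delta\le2(f^*-f(x_0))/T$ after an even number $T$ of rounds. Convexity gives $f(x_{k+1})\ge f(x_k)+\Delta(x_k)$. Hence the stopping test $f(x_{k+1})\le(1+\varepsilon)f(x_k)$ used by \citet{JNRS} implies $\Delta(x_k)\le\varepsilon f(x_k)$. If $f^*\le Rf(x_0)$, this test is met within $1+\log R/\log(1+\varepsilon)$ iterations.

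\section{Hiding an objective in a data matrix}\label{sec:hide}

\subsection{Construction}

Let $K$ be a sufficiently large integer, $M=K^{11}$ and $p=K^{45}$. Split $\R^p$ into $K$ coordinate blocks of dimension $K^{44}$. A \emph{frame} is a uniformly random matrix $V$ with either one or $M$ orthonormal columns, supported in a block that no other frame uses. A frame with $M$ columns may carry one \emph{inner vector} $w=V\tilde w$, with $\tilde w$ uniform on the unit sphere of $\R^M$. The frames and the vectors $\tilde w$ are independent.

Frames and inner vectors are called \emph{secrets}. Each has a fixed integer \emph{level} $\ell\ge0$, and the level of an inner vector is at least that of its frame. The secrets of level $0$ are given to the method. One of them is the unit vector $x_0$.

\bigskip
\textbf{Layered objectives.} Let $\nu$ be a nonrandom measure of total mass $|\nu|>0$ on a set of labels $\alpha$, and let
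\[
F(x)=\int\psi(a(\alpha)^Tx)\,d\nu(\alpha),\qquad a(\alpha)=b_1(\alpha)+\dots+b_d(\alpha).
\]
We call $F$ \emph{layered of depth $d$} if every label comes with nonrandom integers $0\le\ell_1\le\dots\le\ell_d$ such that the following hold.
\begin{itemize}
\item[(L1)] The piece $b_j$ is a possibly empty sum of vectors $V\xi$ and $\xi w$, with nonrandom coefficients $\xi$ and secrets of level $\ell_j$ or $\ell_j+1$. Over all $j$, the norms of the coefficients add up to at most $M$ for frames and at most $2$ for inner vectors.
\item[(L2)] $\|b_1+\dots+b_j\|\le1-1/K$ for $j<d$.
\item[(L3)] $2^d\le K$, $|\nu|\le K$, and $\int|a^Te|\,d\nu\le K$ for every unit vector $e$.
\end{itemize}
A decomposition with fewer than $d$ pieces is padded with zero pieces at the front. By (L2), an incomplete sum never reaches the threshold. Such sums will be our decoys.

\bigskip
\textbf{The matrix.} Put $\vartheta_j=p^{-5(2^d-2^{d-j})}$ for $0\le j\le d$, and $n=p^{5\cdot2^d-1}$. Then
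\begin{equation}\label{eq:theta}
n\vartheta_d=p^4,\qquad n\vartheta_{j+1}^2/\vartheta_j=1/p,\qquad \log(3n)\le K^2/4 .
\end{equation}
For each $i\le n$, independently draw a label $\alpha_i$ from $\nu/|\nu|$ and a \emph{type} $t_i$. The type equals $j\in\{1,\dots,d\}$ with probability $\vartheta_j$, and equals $0$ otherwise, which has probability at least $1/2$. Let $S$ have columns $s_i=\sum_{j\le t_i}b_j(\alpha_i)$, and put
\[
A_0=S+\sigma\mathsf G,\qquad\sigma=K^{-3},
\]
where $\mathsf G$ is an independent standard Gaussian matrix.

For the $\ell_1$ penalty, $A$ is $A_0$ with the extra column $2\sqrt p\,x_0$, and we set $\kappa_0=|\nu|/p^4$. For the cardinality penalty, we replace each column $a$ of that matrix by the columns $a/(1+l/n)$, $0\le l\le\lceil2n\sqrt p\rceil$, and set $\kappa_0=|\nu|/(np^4)$. In both cases $A$ has at most $p^{10\cdot2^d}$ columns, and a product with $A$ or $A^T$ can be computed from one product with $A_0$ or $A_0^T$.

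\subsection{Analysis}

We first show that decoys and noise hardly change the objective.

\begin{lmm}\label{lem:approx}
With probability at least $1-1/K$, the longest column of $A$ is $2\sqrt p\,x_0$, and
\[
\|\kappa_0f'(x)-F'(x)\|\le1/K,\qquad|\kappa_0f(x)-F(x)|\le1/K\qquad\text{for all }\|x\|\le1 .
\]
\end{lmm}
\begin{proof}
Condition on the secrets. Since $\|s_i\|\le M+2$, a column $a_i$ of $A_0$ has norm above $\sqrt p$ with probability at most $e^{-p}$. Fix $x$ and $e$ in the unit ball. Let $Z_i=\psi'(a_i^Tx)\,a_i^Te$ if $\|a_i\|\le\sqrt p$, and $Z_i=0$ otherwise. Then $|Z_i|\le2p$.

If $t_i<d$, then (L2) shows that $Z_i\ne0$ with probability at most $2e^{-K^4/2}$. For type $d$, we use that $\psi'$ is $2$-Lipschitz. With $g$ standard Gaussian,
\[
\big|\Ex\,\psi'((a+\sigma g)^Tx)(a+\sigma g)^Te-\psi'(a^Tx)a^Te\big|\le2\sigma(|a^Te|+\sigma).
\]
The effects of the truncation and of the types below $d$ are exponentially small. Hence (L3) gives $|\kappa_0\sum_i\Ex Z_i-F'(x)^Te|\le CK^{-2}$, with $\kappa_0=|\nu|/p^4$.

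Next, $\sum_i\Ex Z_i^2\le8p^6$. By Bernstein's inequality, $|\sum_i(Z_i-\Ex Z_i)|\le CKp^{7/2}$ except with probability $2e^{-K^2p}$. Take a union bound over $x$ and $e$ in a $1/n$-net, which gives at most $(3n)^{2p}$ pairs. When all $\|a_i\|\le\sqrt p$, the sum is $2np$-Lipschitz in each argument, so leaving the net costs $Cp$. The extra column also costs $Cp$. As $\kappa_0\le K/p^4$, the gradient bound follows for the $\ell_1$ penalty.

For $|t|\le2\sqrt p$, every subgradient of $\frac1n\sum_l[t^2/(1+l/n)^2-1]_+$ is a Riemann sum for
\[
2t\int_1^{\max\{1,|t|\}}\tau^{-2}d\tau=\psi'(t),
\]
with error at most $4|t|/n$. Summed over the columns, this costs another $Cp$, and the gradient bound follows for the cardinality penalty. The bound on values follows by integrating from $0$ to $x$.
\end{proof}

\begin{lmm}\label{lem:secret}
Let $TQ<K$. With probability at least $1-C/K$, the output of a given $(T,Q)$-method satisfies $|u^T\hat x|\le1/K$ for every one-column frame $u$ of level greater than $T$.
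\end{lmm}
\begin{proof}
\emph{Step 1: independent noise.} We may assume that the method queries $A_0$. We may also assume that its queries $x$ are orthonormal, and likewise its queries $z$, since Gram--Schmidt orthogonalization needs no answers. Process the queries one at a time, and let $\Pi_x$ and $\Pi_z$ project onto the orthogonal complements of the earlier ones.

Given the secrets, $S$ and the earlier answers, $\Pi_x\mathsf G\Pi_z$ is a standard Gaussian matrix on these complements. This follows by induction, as each query exposes one row or column of the remaining block. For a new query $z$, the part $(I-\Pi_x)A_0z$ is already known. The part $\Pi_xA_0z$ has the law of $\Pi_x(Sz+\sigma g)$ with a fresh standard Gaussian $g$. The same holds for queries $x$. It therefore suffices to treat methods that make unit queries and receive $Sz+\sigma g$ or $S^Tx+\sigma g$, with fresh noise each time. We regard $\hat x$ as a query in round $T$, so there are at most $K$ queries.

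\emph{Step 2: an ideal experiment.} Let $j_\ell(\alpha)$ be the number of $j$ with $\ell_j\le\ell$. Let $S^{(\ell)}$ be defined like $S$, with $t_i$ replaced by $\min\{t_i,j_\ell(\alpha_i)\}$. In round $\ell$ of the ideal experiment, a query $z$ receives $S^{(\ell)}z+\sigma g$. A query $x$ receives $S^Tx+\sigma g$, provided that
\begin{equation}\label{eq:blind}
\|V^Tx\|\le K^{-4}/M\quad\text{and}\quad|w^Tx|\le K^{-4}\quad\text{for all secrets of level}>\ell .
\end{equation}
Otherwise the experiment aborts, and later queries count as zero. Given the secrets and $S$, couple the two experiments optimally at each query. The probability that the ideal one aborts or that the two differ is at most
\begin{equation}\label{eq:couple}
\Pr(\text{abort})+\sigma^{-1}\sum_z\Ex\|(S-S^{(\ell)})z\|,
\end{equation}
where $\ell$ is the round of $z$ and both terms refer to the ideal experiment. It remains to bound (\ref{eq:couple}) by $C/K$.

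\emph{Step 3: aborting is rare.} Fix a frame $V$ of level $\ell\ge1$, and condition on all other sources of randomness. The matrices $S^{(0)},\dots,S^{(\ell-2)}$ do not involve $V$. Thus a query made before round $\ell$ depends on $V$ only through the values $V^Tx$ at earlier queries. Orthonormalize the components of these queries in the block of $V$, obtaining $e_1,e_2,\dots$, and pad the list to length $K$.

Given $V^Te_1,\dots,V^Te_i$, the law of $V$ is invariant under rotations of its block that fix $e_1,\dots,e_i$. By induction, $\Ex\|V^Te_i\|^2$ equals the number of columns of $V$ divided by $K^{44}$. Each of these queries has $\|V^Tx\|^2\le\sum_i\|V^Te_i\|^2$. By Markov's inequality, $V$ violates (\ref{eq:blind}) with probability at most $KM\cdot K^{-44}\cdot K^8M^2=K^{-2}$.

The same argument applies to $\tilde w$, with the vectors $V^Tx\in\R^M$ as queries, and gives the bound $(K/M)K^8=K^{-2}$. Hence $\Pr(\text{abort})\le2/K$.

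\emph{Step 4: queries miss the concealed columns.} Fix a query $z$ of round $\ell$ and an index $i$. Condition on $\alpha_i$, and suppose that $j=j_\ell(\alpha_i)<d$. Compare the runs with $t_i=t>j$ and with $t_i=j$, for the same secrets, seed and other columns.

The matrices $S^{(0)},\dots,S^{(\ell)}$ agree in the two runs. By (L1) and (\ref{eq:blind}), the mean of the answer to an earlier query $x$ differs in one coordinate, by at most $3K^{-4}$. So the likelihood ratio of the histories before round $\ell$ has second moment at most $\exp(9K^{-7}/\sigma^2)\le2$ under type $j$. By Cauchy--Schwarz,
\[
\Ex\big[\,|z_i|\mid\alpha_i,t_i=t\big]\le\big(2\,\Ex[z_i^2\mid\alpha_i,t_i=j]\big)^{1/2}\le2\big(\Ex[z_i^2\mid\alpha_i]/\vartheta_j\big)^{1/2}.
\]
Multiply by $\vartheta_t\le\vartheta_{j+1}$, sum over $t>j$, use (\ref{eq:theta}) and average over $\alpha_i$. This gives
\[
\sum_i\Ex\big[\,|z_i|\,\mathbf 1\{t_i>j_\ell(\alpha_i)\}\big]\le\frac{2d}{\sqrt{np}}\sum_i(\Ex z_i^2)^{1/2}\le\frac{2d}{\sqrt p}.
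\]
Only these columns of $S-S^{(\ell)}$ are nonzero, and their norms are at most $M+2$. The second term of (\ref{eq:couple}) is thus at most $2dK^4(M+2)/\sqrt p\le1/K$.
\end{proof}

\section{Objectives with remote stationary points}\label{sec:obj}

A \emph{term} is a function $W[\,|b^Tx|-t]_+^2$ with \emph{weight} $W>0$ and threshold $t>0$. It corresponds to an atom of $\nu$ of mass $Wt^2$, with $a=b/t$. Its \emph{excess} is $h=[\,|b^Tx|-t]_+$, and it is \emph{active} if $h>0$. When normalized so that $\|b\|=1$ and $t=\cos\alpha$, it is a \emph{cap} with center $b$ and radius $\alpha$. Sums of terms may be integrals. Throughout this section $\|x\|=1$.

\subsection{Nested caps}\label{sec:nested}

Our first objective is simple, but it has large depth and exponentially small features. Let $0<\eta\le1$ and $L\ge2$. Let $u_0=x_0,u_1,\dots,u_L$ be one-column frames, with $u_j$ of level $j$. Put
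\[
W_0=1,\qquad W_j=\eta(1+\eta)^{j-1}\ \ (j\ge1),\qquad m_j=10^{6(j+1)},\qquad r_j=(W_j/m_j)^{1/2}.
\]
Then $r_{j+1}\le r_j/700$ for all $j$, and $r_{j+1}\ge r_j/1000$ for $j\ge1$. Define unit vectors by $c_0=u_0$ and $c_j=(1-(r_j/100)^2)^{1/2}c_{j-1}+(r_j/100)u_j$. They satisfy
\begin{equation}\label{eq:centers}
\|c_j-c_i\|\le r_{i+1}/90\quad(i<j),\qquad u_{j-1}^Tc_j\ge6r_j .
\end{equation}
The objective is
\[
F(x)=\sum_{j=0}^LW_jt_j^2,\qquad t_j=\big[1-2(1-|c_j^Tx|)/r_j^2\big]_+ .
\]
Clearly $F(x_0)\ge1$ and $F\le(1+\eta)^L$.

The $j$th atom is $c_j/(1-r_j^2/2)$. Split it into its components along $u_i$ for $i\le j-2$, each with level $i$, and a last piece with level $[j-1]_+$. By (\ref{eq:centers}), the incomplete sums have norm at most $1-r_j^2$. So $F$ is layered of depth $L$ for all large $K$.

\begin{prpstn}\label{prop:nested}
If $F(x)\ge1/2$ and $|u_{L-1}^Tx|\le r_L$, then $\Delta_F(x)\ge10^{-7}\eta F(x)$.
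\end{prpstn}
\begin{proof}
As $F$ is even, assume $u_0^Tx\ge0$. Then $t_j=[1-\|x-c_j\|^2/r_j^2]_+$. By (\ref{eq:centers}), $t_L=0$, and $t_{i+1}>0$ implies $t_i\ge1/2$. Since $F(x)\ge1/2$, there is a largest $j$ with $t_j\ge1/2$. We have $j<L$ and $t_i=0$ for $i\ge j+2$, so $F(x)\le2(1+\eta)^j$.

Write $F'(x)/2=\sum_i2m_it_ic_i=\bar m\bar c$, where $\bar m\ge m_j$ and $\bar c$ is a convex combination of the centers. Then
\[
\|\bar c-c_j\|\le\frac{r_{j+1}}{90}+\sum_{i<j}\frac{2m_i}{m_j}\cdot\frac{r_{i+1}}{90}\le\frac{r_{j+1}}{80}.
\]
So $x^+=\bar c/\|\bar c\|$ is within $r_{j+1}/40$ of $c_j$. On the other hand, $t_{j+1}<1/2$ gives $\|x-c_{j+1}\|>r_{j+1}/\sqrt2$. Hence $\|x-x^+\|\ge r_{j+1}/2$, and
\[
\Delta_F(x)=\bar m\|\bar c\|\,\|x-x^+\|^2\ge m_jr_{j+1}^2/5=2\cdot10^{-7}\eta(1+\eta)^j .
\]
\end{proof}

\subsection{A path with gates}\label{sec:path}

For matrices of polynomial size we need bounded depth, and the caps cannot keep shrinking. We use a path of quarter circles through orthonormal vectors $e_0,\dots,e_J$, where $J$ is of order $D^{-2}$ and $D$ is small. The objective rises along the path with slope at least of order $D^2$. At each corner it rises through a chain of about $D^{-2}$ further directions, the last of which leads on to the next arc. This gives about $D^{-4}$ levels, with $\Delta_F$ at least of order $D^4$.

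\bigskip
\textbf{Parameters.} We choose constants $C_0,C_1,H,C_2,C_3$ in this order, each sufficiently large, and then let $D$ be sufficiently small. In the rest of Section~\ref{sec:obj} and in the Appendix, $C$ and $c$ do not depend on these five constants, while $O(\cdot)$ and $\Omega(\cdot)$ may. No constant depends on $M$. Put
\[
\theta=C_1D^2,\quad\delta=C_0\theta,\quad D_1=4C_1D,\quad D_2=C_2D_1,\quad D_3=C_3D_2,\quad B=2HC_3^2,
\]
\[
\lambda=1+\frac{(B+\pi/2)D_3^2}{1+D_3^2},\qquad J=\Big\lfloor\frac{\log1.001}{\log\lambda}\Big\rfloor,\qquad N=\Big\lfloor\frac{D^2}{\delta^2}\Big\rfloor .
\]
Both $J$ and $N$ are of order $D^{-2}$. The secrets are one-column frames $e_k$ of level $k(N+1)$ for $0\le k\le J$, with $x_0=e_0$. In addition, for $k<J$ and $1\le j\le N$, there is an $M$-column frame $V_{kj}$ of level $k(N+1)$, with an inner vector $w_{kj}$ of level $k(N+1)+j$. In the rest of this section, $x_k$ denotes the coordinate $e_k^Tx$, and $\rho_k=(1-x_k^2)^{1/2}$.

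\bigskip
\textbf{Carriers.} Fix a smooth probability density $\varphi$ supported in $[0.8,0.81]$, and put
\[
\Phi(v)=\int\frac{[v-t]_+^2}{(1-t)^2}\varphi(t)\,dt,\qquad G(s)=1-\Phi(\cos s),\qquad U=\frac{G}{G+D_3^2}.
\]
Let $\mu_0=\Phi'(1)/2\in[5,5.27]$. On $[0,\pi/2]$ the function $G$ is smooth, with $0\le G'(s)\le2\mu_0s$. Also $G'(s)\sim2\mu_0s$ as $s\to0$, and $G=1$ for $s\ge0.65$. For $0<s<\pi/2$ write $s'=\pi/2-s$ and $\bar s=\min\{s,s'\}$, and define
\[
\Gamma(s)=\begin{cases}G(s)U(s)+D_3^2(B+s)U(s)^2,&s\le0.9,\\ \lambda G(s')U(s')-D_3^2s'U(s')^2,&s'\le0.9.\end{cases}
\]
By the choice of $\lambda$, the two formulas agree where both apply. Let $\gamma_k(s)=e_k\cos s+e_{k+1}\sin s$. The following lemma is proved in the Appendix.

\begin{lmm}\label{lem:ramp}
There is a sum of caps, with centers $\gamma_k(\tau)$, $0<\tau<\pi/2$, and radii at most $\bar\tau/10$, whose value at $\gamma_k(s)$ is $\Gamma(s)$ for all $0<s<\pi/2$. The caps with $|\tau-s|\le\bar s/2$ have total weight at most $C\,\Gamma(s)/\bar s^4$.
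\end{lmm}

The \emph{carriers} are the following terms.
\begin{itemize}
\item \emph{Corner} $k\le J$ is $\lambda^k\Phi(|x_k|)$.
\item \emph{Ramp} $k<J$ consists of the caps of Lemma~\ref{lem:ramp} with $\bar\tau\ge D$, multiplied by $\lambda^k$.
\item \emph{Launch cap} $k<J$ is $H\big[\,|x_k/D_2+x_{k+1}|-1/D_2-D^2\big]_+^2$.
\end{itemize}
Let $F_k$ be the sum of corners $k$ and $k+1$, ramp $k$ and launch cap $k$. All its centers lie in the plane spanned by $e_k$ and $e_{k+1}$.

\bigskip
\textbf{Gates.} Fix $k<J$. Write $y_j=V_{kj}^Tx$, $v_j=w_{kj}^Tx$ and $v_{N+1}=x_{k+1}$. Let $\delta_0=\dots=\delta_{N-1}=\delta$ and $\delta_N=D$, so that $\sum_j\delta_j^2\le2D^2$. Put $\beta=0.1$ and $\kappa=\mu_0-0.05$. The \emph{gates} at $e_k$ are, for $1\le j\le N$,
\begin{align*}
\text{link }0:&\quad\beta\big[\,|\delta_0x_k/\theta+v_1|-\delta_0/\theta+\delta_0/2\big]_+^2,\\
\text{link }j:&\quad\beta\big[\,|\delta_jx_k/\theta+v_j+v_{j+1}|-\delta_j/\theta-\delta_j/2\big]_+^2,\\
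\text{buffer }j:&\quad\kappa\,\Ex_\omega\big[\,|\delta_jx_k/\theta+\omega^Ty_j|-\delta_j/\theta+60\delta_j\big]_+^2 .
\end{align*}
Here $\omega$ is uniform on the sphere of radius $\sqrt M$ in $\R^M$, so $\Ex(\omega^Ty_j)^2=\|y_j\|^2$ and $\Ex(\omega^Ty_j)^4\le3\|y_j\|^4$. Each link switches on the next. A buffer amplifies a small $y_j$ but loses about half of its curvature when $\|y_j\|\gg\delta_j$, which stops the growth. Being rotation invariant, it does this without revealing $w_{kj}$.

\bigskip
\textbf{Layers.} Let $F$ be the sum of all carriers and gates. It is layered of depth $2$ whenever $K\ge D^{-5}$. The atoms of corner $k$, of link $0$ and of the buffers are single pieces, with the level of $e_k$. Every other atom has its component along $e_k$ as first piece, with the level of $e_k$. The remainder has the level of $w_{kj}$ for link $j$, and the level of $e_{k+1}$ for ramps and launch caps. This gives (L1).

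The first pieces have norm $1/(1+\theta/2)$ for links, $1/(1+D^2D_2)$ for launch caps, and at most $\cos\tau/\cos(\tau/10)\le1-cD^2$ for ramps. This gives (L2). Finally, the definition of $\Gamma$ yields
\begin{equation}\label{eq:Gamma}
\Gamma(s)\le CB\,\bar s^2\min\{1,\bar s^2/D_3^2\},\qquad\text{without the factor $B$ if }s\ge\pi/4 .
\end{equation}
So each ramp has mass $O(D^{-2}\log(1/D))$, and the other terms have mass $O(D^{-2})$ for each $k$. Also $\int|a^Te|\,d\nu\le C|\nu|$, since the atoms outside the buffers are bounded and $\omega$ is isotropic. This gives (L3).

\subsection{Analysis of the path}

Write $g=F'(x)/2$, $\mu=g^Tx$ and $r=g-\mu x$, so that
\begin{equation}\label{eq:Delta}
\Delta_F(x)=2\big((\mu^2+\|r\|^2)^{1/2}-\mu\big).
\end{equation}
A term contributes $\operatorname{sign}(b^Tx)Whb$ to $g$ and $Wh(h+t)\ge0$ to $\mu$. For a cap, both contributions are at most $Wh$ in size. We call $Wh$ its \emph{pull}. Let $\tilde F,\tilde\mu,\tilde r$ denote the quantities $F,\mu,r$ formed from the carriers alone.

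\begin{lmm}\label{lem:carriers}
\begin{itemize}
\item[(i)] All active carriers belong to a single $F_k$, unless launch cap $k$ and ramp $k-1$ are both active for some $k$. Launch cap $k$ is active only if $\rho_k\le2D_2$.
\item[(ii)] If a ramp cap with parameter $\tau$ is active, the active ramp caps have total weight $O(D^{-2})$ and total pull at most $CB\min\{1,\bar\tau^2/D_3^2\}$. The factor $B$ can be dropped if $\tau\ge\pi/4$.
\item[(iii)] $\tilde F\le1.01$ and $5\tilde F\le\tilde\mu=O(1)$.
\item[(iv)] $\frac{d}{ds}F_k(\gamma_k(s))=\Omega(D^2)$, and it is positive, whenever $\bar s\ge D_1/2$.
\end{itemize}
\end{lmm}
\begin{proof}
(i) Corner caps have radius below $\pi/4$. So no two corners are active together, and ramp $k$ can meet only corners $k$ and $k+1$. The center $\gamma_k(\tau)$ has two coordinates of size at least $\sin\bar\tau$, so it makes an angle at least $\bar\tau$ with the plane of any other arc. Centers on different ramps are therefore farther apart than the sum of the radii, also after a change of sign. If launch cap $k$ is active, then $\rho_k\ge|x_{k+1}|\ge(1-|x_k|)/D_2\ge\rho_k^2/(2D_2)$. In that case corner $k$ is active too.

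(ii) Every other active ramp cap has its parameter within $\bar\tau/2$ of $\tau$, and has excess at most $\bar\tau^2$. Apply Lemma~\ref{lem:ramp} and (\ref{eq:Gamma}).

(iii) Without the restriction $\bar\tau\ge D$, the two corners and the ramp add up at $\gamma_k(s)$ to $\lambda^kP(s)$, where
\[
P(s)=\begin{cases}1-D_3^2U(s)+D_3^2(B+s)U(s)^2,&s\le\pi/4,\\ \lambda-\lambda D_3^2U(s')-D_3^2s'U(s')^2,&s\ge\pi/4.\end{cases}
\]
Thus $P=1+O(D^2)$. Off the arc and its antipode, only corners of $F_k$ are active on this great circle. Replacing $x$ by its normalized projection onto the plane can only increase these terms. A launch cap has value $O(D^2)$, and $\lambda^J\le1.001$, so $\tilde F\le1.01$. Every carrier is a cap with $t\ge0.8$ and $h\le0.2$, so $h(h+t)\ge5h^2$. The bound $\tilde\mu=O(1)$ follows from (i) and (ii).

(iv) The discarded caps are inactive in this range, so
\[
F_k(\gamma_k(s))=\lambda^kP(s)+H\big[\sin s-(1-\cos s)/D_2-D^2\big]_+^2 .
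\]
For $s\le\pi/4$ we have $P'=G'(1-U)^2(2(B+s)U-1)+D_3^2U^2$. Take $H\ge30$.

On $[D_1/2,D_2/2]$, the launch cap has slope at least $0.6Hs$, while $\lambda^kP'\ge-11s$.

On $[D_2/2,2D_2]$, the launch cap has slope at least $-4Hs$. Here $1/(2C_3^2)\le U\le1/4$ and $G'\ge9s$. Hence $P'\ge4.5(2H-1)s\ge8Hs$.

For $s\ge2D_2$ the launch cap is inactive. On $[2D_2,\pi/4]$ we have $2BU\ge1$, so $P'\ge D_3^2U^2$. On the second half of the arc, $P'(s)\ge D_3^2U(s')^2$ because $U$ is nondecreasing. Both bounds are $\Omega(D^2)$.
\end{proof}

We say that $x$ is \emph{near} $e_k$ if $\rho_k<D_1$. This holds for at most one $k$. Let $y^k$ collect the vectors $y_j$ at $e_k$, and let $y$ collect all the $y^k$. The \emph{load} of a gate is $W\,\Ex h\cdot\delta_j/\theta$, where $W$ is $\beta$ or $\kappa$. The load bounds the gate's contribution to each coordinate $e_l^Tg$, and only $l=k,k+1$ can occur. The gate's contribution to $\mu$ is at most its value plus twice its load.

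\begin{lmm}\label{lem:gates}
\begin{itemize}
\item[(i)] If $x$ is not near $e_k$, the gates at $e_k$ have total load at most $C\|y^k\|^2/\rho_k^2$ and total value at most $C\|y^k\|^4/(C_0^2\rho_k^4)$. Their gradient with respect to $y^k$ has norm at most $C\|y^k\|$.
\item[(ii)] If $x$ is near $e_k$, they have total value $O(D^2)$ and total load at most $C(\|y\|+|x_{k+1}|+D)/(C_1D)$.
\item[(iii)] Everywhere $F\le\tilde F+0.01\le1.02$ and $\mu=O(1)$.
\item[(iv)] Let $F(x)\ge0.9$. Then $\tilde\mu\ge4.4$. If $x$ is near $e_k$ with $k<J$, then $\|y\|\le\|r\|+C(D+|x_{k+1}|)$. Otherwise $\|y\|\le\|r\|$.
\end{itemize}
\end{lmm}
\begin{proof}
Put $\zeta=(1-|x_k|)/\theta\ge\rho_k^2/(2\theta)$. For a given gate, let $\xi$ be the part of its argument that is linear in $y$. Thus $\xi$ is $v_1$, $v_j+v_{j+1}$, $v_N$ or $\omega^Ty_j$.

(i) Here $\zeta\ge8C_1\ge120$ and $D\zeta/2\ge\rho_k\ge|x_{k+1}|$. Hence every gate at $e_k$ has
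\[
h\le\big[\,|\xi|-\delta_j\zeta/2\big]_+\le\min\{|\xi|,\ \xi^2/(2\delta_j\zeta)\}.
\]
The second bound, with $\delta_j\ge C_0\theta$, gives the load and the value. The first, with Cauchy--Schwarz, gives the gradient.

(ii) Here $h\le|\xi|+60\delta_j$, with $|x_{k+1}|$ added for link $N$. So $\sum\Ex h^2\le C(\|y\|+|x_{k+1}|+D)^2$. Apply Cauchy--Schwarz and $\sum_j\delta_j^2\le2D^2$.

(iii) Since $\rho_k\ge\|y\|$, the bounds in (i) add up over $k$ to at most $C$ and $C/C_0^2$. The load in (ii) is at most $C$. Take $C_0$ large and use Lemma~\ref{lem:carriers}(iii).

(iv) We have $\mu\ge\tilde\mu\ge5\cdot0.89$. Pair the identity $\mu x=g-r$ with the projection of $x$ onto the span of the frames $V_{kj}$. Only gates contribute, each by $W\,\Ex[\pm h\xi]$, with the sign of its argument.

The links have $h\le|\xi|$, except that near $e_k$ we must add $\delta/2$ for link $0$ and $|x_{k+1}|$ for link $N$. Their sum of $\xi^2$ is at most $4\|y\|^2$.

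For a buffer, assume $x_k\ge0$ by symmetry. Positive arguments contribute
\[
\kappa\,\Ex\big([\xi+\delta_j(60-\zeta)]_+\,\xi\big)\le\kappa\|y_j\|^2/2+\kappa\delta_j[60-\zeta]_+\|y_j\|,
\]
and the last term vanishes unless $x$ is near $e_k$. A negative argument is active only if $\xi\le-C_0/2$, and then $h\le|\xi|$. This contributes at most $4\kappa\,\Ex\xi^4/C_0^2\le0.1\|y_j\|^2$.

Since $4\beta+\kappa/2+0.1\le3.2$, we obtain $\mu\|y\|^2\le3.2\|y\|^2+\|r\|\|y\|$, with $C(D+|x_{k+1}|)\|y\|$ added if $x$ is near $e_k$ and $k<J$. The claim follows.
\end{proof}

\begin{prpstn}\label{prop:path}
If $F(x)\ge0.9$ and $|e_J^Tx|\le1/2$, then $\Delta_F(x)=\Omega(D^4)$.
\end{prpstn}
\begin{proof}
By (\ref{eq:Delta}) and $\mu=O(1)$, it suffices to rule out $\|r\|\le\epsilon D^2$, where $\epsilon>0$ is a small constant chosen after $C_3$. Assume that this inequality holds.

\emph{Case 1: $x$ is near some $e_k$.} Then $k<J$, and we may assume $x_k>0$. We show that the launch cap forces $x_{k+1}$ to be small, and that the gates force it to be large.

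We first estimate $\mu$. The corner contributes $\lambda^k\mu_0+O(D^2)$, and the launch cap at most $2H/C_2$. An active ramp cap has $\bar\tau\le2D_1$, so the ramps have pull at most $CH/C_2^2$. By Lemma~\ref{lem:gates}(i), the gates at the other corners have total load and value $O(D^2)$. For $C_2$ large, therefore,
\begin{equation}\label{eq:mu}
|\mu-\mu_0|\le0.02+C(\|y\|+|x_{k+1}|+D)/(C_1D).
\end{equation}
As $\|y\|$ and $|x_{k+1}|$ are at most $4C_1D$, this bounds $\mu$ by an absolute constant. We take $H$ to be at least twice that constant.

Let $h_j$ be the excess of link $j$. The arguments of the links, of the launch cap and of the active ramp caps are positive. The $e_{k+1}$-coordinate of $\mu x=g-r$ thus gives
\begin{equation}\label{eq:exit}
\mu x_{k+1}\ge H\big[x_{k+1}-D_1^2/D_2-D^2\big]_++\beta h_N-O(D^2).
\end{equation}
Since $H\ge2\mu$, it follows that $-O(D^2)\le x_{k+1}\le2D_1^2/D_2+O(D^2)$. For $C_2$ large,
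\begin{equation}\label{eq:small}
|x_{k+1}|\le D/1000 .
\end{equation}

Now Lemma~\ref{lem:gates}(iv) gives $\|y\|\le CD$. Consider the component of $g$ orthogonal to $e_k$, $e_{k+1}$ and all the frames $V_{lj}$. It comes only from ramp $k-1$ and from gates at other corners, so its norm is at most $CHD_1/C_2^2+O(D^2)\le D$. The same component of $x$ then has norm at most $D$, and hence $\rho_k\le CD$. For $C_1$ large, we conclude from this and (\ref{eq:mu}) that
\[
\zeta=(1-x_k)/\theta\le0.01,\qquad|\mu-\mu_0|\le0.025 .
\]

By rotation invariance, half the gradient of buffer $j$ with respect to $y_j$ is $\kappa_jy_j$ for a scalar $\kappa_j$; we set $\kappa_j=\kappa$ if $y_j=0$. As a function of $\xi=\omega^Ty_j$, the signed excess is nondecreasing and $1$-Lipschitz, and has slope $1$ for $|\xi|\le59\delta_j$. Since $\Ex\xi=0$, it follows that $\kappa_j\le\kappa$ and
\[
\kappa_j\|y_j\|^2\ge\kappa\,\Ex\big[\xi^2\mathbf 1\{|\xi|\le59\delta_j\}\big]\ge\kappa\|y_j\|^2\Big(1-\frac{3\|y_j\|^2}{59^2\delta_j^2}\Big).
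\]
So $\mu-\kappa_j\ge0.025$ always, and $\mu-\kappa_j\le\beta$ if $\|y_j\|\le2\delta_j$. Applying $V_{kj}^T$ to $\mu x=g-r$ gives
\begin{equation}\label{eq:chain}
(\mu-\kappa_j)y_j=\beta(h_{j-1}+h_j)\tilde w_{kj}-V_{kj}^Tr .
\end{equation}
We may assume $\|r\|\le\delta/4000$. Then $v_j\ge-\delta/100$ and $\|y_j-v_j\tilde w_{kj}\|\le\delta/100$.

Put $v_0=\delta$, so that $h_j=[v_j+v_{j+1}-\delta_j(1/2+\zeta)]_+$ for $0\le j\le N$. We claim that $v_j\ge\delta_j$ for all $j\le N$. If $j$ is the first index where this fails, then $\|y_j\|\le2\delta_j$ and $h_{j-1}\ge v_j+0.49\delta$. By (\ref{eq:chain}),
\[
(\beta-\mu+\kappa_j)v_j\le-0.049\delta+\|r\| .
\]
The coefficient on the left lies in $[0,\beta]$, so the left side is at least $-0.001\delta$. This contradiction proves the claim.

In particular $v_N\ge D$, and so $h_N\ge0.48D$. Now (\ref{eq:exit}) gives $\mu x_{k+1}\ge0.048D-O(D^2)$. As $\mu\le5.3$, this contradicts (\ref{eq:small}).

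\emph{Case 2: $x$ is near no $e_k$.} By Lemma~\ref{lem:gates}(iv), $\|y\|\le\|r\|$ and $\tilde\mu\ge4$. By part (i) of that lemma, the gates contribute at most $C\|r\|$ to $g$. Hence $\|\tilde r\|\le C\epsilon D^2$.

Suppose that launch cap $k$ and ramp $k-1$ are both active. Then $\rho_k\le2D_2$, so the active ramp caps have $\tau\ge\pi/4$ and $D\le\bar\tau\le3D_2$. Their total pull is at most $C/C_3^2\le1$. Their centers have $e_{k-1}$-coordinate $\sin\bar\tau\le2|x_{k-1}|$. Thus $4|x_{k-1}|\le2|x_{k-1}|+\|\tilde r\|$, which is impossible because $|x_{k-1}|\ge D/3$.

So all active carriers belong to one $F_k$, and $x$ is within $\|\tilde r\|/4$ of the plane of $\gamma_k$. If only a corner were active, $x$ would be equally close to its axis, and hence near that corner. So a ramp or launch cap is active. After a change of sign, the normalized projection of $x$ onto the plane is then $\gamma_k(s)$, with $0<s<\pi/2$ and $\bar s\ge D_1/2$.

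Passing from $x$ to $\gamma_k(s)$ increases the excess of each cap of $F_k$ by at most $\|\tilde r\|^2$. The caps of $F_k$ active at $\gamma_k(s)$ have total weight $O(D^{-2})$. So $F_k'$ changes by $O(\epsilon^2D^2)$. The tangent $\gamma_k'(s)$ is orthogonal to $x$, and therefore
\[
\Big|\frac d{ds}F_k(\gamma_k(s))\Big|\le2\|\tilde r\|+O(\epsilon^2D^2)=O(\epsilon D^2).
\]
For small $\epsilon$ this contradicts Lemma~\ref{lem:carriers}(iv).
\end{proof}

\section{Lower bounds for sparse PCA}\label{sec:main}

The five constants of Section~\ref{sec:path} are now fixed, and $x_0$ again denotes the starting point. In the theorems below, probabilities refer to the instance and to the method's seed. By averaging, every method also has a fixed instance on which the conclusion holds with the same probability.

\subsection{Single-unit formulations}

\begin{thrm}\label{thm:poly}
There are absolute constants $c,C>0$ with the following property. For either penalty and all integers $T,Q\ge1$, there is a random instance $(A,x_0)$, with at most $(2TQ)^C$ rows and columns, such that for every $(T,Q)$-method, with probability at least $0.99$:
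\begin{itemize}
\item[(i)] $x_0$ is the normalized longest column of $A$, and $0.95f^*\le f(x_0)<f^*$;
\item[(ii)] either $f(\hat x)<0.95f(x_0)$ or $\Delta(\hat x)\ge cf^*/T$.
\end{itemize}
\end{thrm}
\begin{proof}
Use the objective of Section~\ref{sec:path} with $D=c'T^{-1/4}$, and let $K=\lceil QD^{-5}\rceil$. For a small enough constant $c'$, we have $K>TQ$, the level $J(N+1)$ of $e_J$ exceeds $T$, and the conclusions of Lemmas~\ref{lem:approx} and~\ref{lem:secret} hold together with probability at least $0.99$. The depth is $2$, so $A$ has $p=K^{45}$ rows and at most $p^{40}$ columns.

We have $1\le F(e_0)\le1+O(D^2)$, $F(e_J)\ge\lambda^J\ge1.0005$ and $F\le1.02$. With Lemma~\ref{lem:approx} this gives (i). If $f(\hat x)\ge0.95f(x_0)$, then $F(\hat x)\ge0.9$. By Lemma~\ref{lem:secret}, $|e_J^T\hat x|\le1/2$. Proposition~\ref{prop:path} yields $\kappa_0\Delta(\hat x)\ge\Delta_F(\hat x)-2/K\ge cD^4$, while $\kappa_0f^*\le2$.
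\end{proof}

The nested caps give the dependence on the quality of the starting point, at the price of matrices of doubly exponential size.

\begin{thrm}\label{thm:log}
There are absolute constants $c,\varepsilon_0>0$ with the following property. For either penalty, $0<\varepsilon\le\varepsilon_0$, $R\ge2$ and $Q\ge1$, there is a random instance $(A,x_0)$ such that for every $(T,Q)$-method with $T\le c\,\varepsilon^{-1}\log R$, with probability at least $0.99$:
\begin{itemize}
\item[(i)] $x_0$ is the normalized longest column of $A$, and $f^*\le Rf(x_0)$;
\item[(ii)] either $f(\hat x)<f(x_0)$ or $\Delta(\hat x)>\varepsilon f(\hat x)$.
\end{itemize}
\end{thrm}
\begin{proof}
Use the objective of Section~\ref{sec:nested} with $\eta=4\cdot10^7\varepsilon$ and $L=\lfloor\log(R/1.1)/\log(1+\eta)\rfloor$. For small $c$ and $\varepsilon_0$ we have $\eta\le1$, $L\ge2$ and $L-1>T$. Take $K$ large in terms of all these parameters and $Q$. Since $F(x_0)\ge1$ and $F\le R/1.1$, Lemma~\ref{lem:approx} gives (i).

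If $f(\hat x)\ge f(x_0)$, then $F(\hat x)\ge1/2$. By Lemma~\ref{lem:secret}, $|u_{L-1}^T\hat x|\le r_L$. Proposition~\ref{prop:nested} yields
\[
\kappa_0\Delta(\hat x)\ge4\varepsilon F(\hat x)-2/K>\varepsilon(F(\hat x)+1/K)\ge\varepsilon\kappa_0f(\hat x).
\]
\end{proof}

Both theorems match the upper bounds of Section~\ref{sec:model} up to constant factors.

\subsection{Block formulations}

\begin{thrm}\label{thm:block}
There are absolute constants $c,C>0$ with the following property. For either penalty, $m\ge2$ and $T,Q\ge1$, there is a random block instance with starting point $X_0$, and at most $(2mTQ)^C$ rows and columns, such that for every $(T,Q)$-method, with probability at least $0.99$, either $f_m(\hat X)<f_m(X_0)$ or
\[
\Delta(\hat X)\ge c\,\frac{f_m^*-f_m(X_0)}T>0 .
\]
\end{thrm}
\begin{proof}
Take $A$, $x_0$ and $f$ from Theorem~\ref{thm:poly}, and work on the event of Lemma~\ref{lem:approx}. Append $m-1$ zero rows. For each new coordinate, append $W$ copies of $b$ times its unit vector, where $b=2$ for the $\ell_1$ penalty and $b=\sqrt2$ for the cardinality penalty. Let $X_0$ be block diagonal with blocks $x_0$ and $I_{m-1}$. Write the columns of $X$ as $(x_j,z_j)$ with $z_j\in\R^{m-1}$. Then
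\[
f_m(X)=\sum_jf(x_j)+W\sum_{i,j}\phi(z_{ij}),\qquad\phi(z)=[2|z|-1]_+^2\ \text{ or }\ [2z^2-1]_+ .
\]
In both cases $\phi(z)\le z^4$ and $\phi(1)=1$. The rows of $X$ have norm at most $1$. So $f_m(X)\ge f_m(X_0)$ implies
\[
\sum_i\big(1-\max_jz_{ij}^2\big)\le mf^*/W\le p^{-3},
\]
where we take $W=4mp^{44}$ and use $f^*\le4p^{41}$.

Thus $m-1$ distinct columns of $X$ each have an entry with $z_{ij}^2\ge1-p^{-3}$, one for each $i$. Their parts $x_j$, and all other entries $z_{ij}$, are strictly below the thresholds. The remaining column $(x,z)$ has $\|z\|^2\le p^{-3}$ and $f(x)-f(x_0)\ge f_m(X)-f_m(X_0)$. Applied to a maximizer, this gives $f_m^*-f_m(X_0)\le f^*-f(x_0)$. Block diagonal matrices show that equality holds.

Let $Y$ have the corresponding signed unit vectors in those $m-1$ columns, and $(f'(x)/\|f'(x)\|,0)$ in the remaining one. The former contribute nonnegatively to $\langle f_m'(X),Y-X\rangle$, so $\Delta(X)\ge\|f'(x)\|-f'(x)^Tx$; this is trivial if $f'(x)=0$. The map $F'$ vanishes at $0$ and has Lipschitz constant at most $2K(M+2)^2\le p$. Hence $\hat x=x/\|x\|$ satisfies
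\[
\kappa_0\Delta(X)\ge\Delta_F(\hat x)-3/K,\qquad F(\hat x)\ge F(x)\ge0.9 .
\]
A block method gives a $(T,Q)$-method for $A$ that outputs this $\hat x$, by normalizing the longest $x_j$. We conclude as in the proof of Theorem~\ref{thm:poly}.
\end{proof}

\section{Conclusion}

For all four formulations of \citet{JNRS}, the guarantee (\ref{eq:upper}) can be improved by at most a constant factor by methods that use matrix--vector products and do not lose objective value. Randomization and polynomially many parallel products per round do not change this. Thresholding therefore separates sparse PCA from ordinary PCA, where Krylov methods achieve an almost quadratic speedup in polynomial dimension.

These are worst-case statements. Our matrices have far more columns than rows, and we have not tried to reduce the exponents. They also have a large spectral norm, so we make no claim about instances on which $\|A\|^2/f^*$ is bounded. We do not know whether the factor $\log R$ in Theorem~\ref{thm:log} can be forced in polynomial size.

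\section{Appendix A}

We prove Lemma~\ref{lem:ramp}. Put
\[
t=\log\frac{\sin(s/2)}{\sin(s'/2)}\in\R,\qquad\chi=\sin(s/2)\sin(s'/2),\qquad j(t)=\sinh^2([t]_+/2).
\]
Then $c\bar s\le ds/dt=2\sqrt2\chi\le\bar s$. Let $s_a$ and $\chi_a$ be the values of $s$ and $\chi$ at $t=a$. The addition formulas give $\sin((s-s_a)/2)=2\sqrt{2\chi\chi_a}\,\sinh((t-a)/2)$. The cap with center parameter $\tau=(s_a+s_b)/2$ and radius $\alpha=(s_b-s_a)/2$ therefore has on the arc the value
\begin{equation}\label{eq:capt}
\Big[2\sin\frac{s-s_a}2\,\sin\frac{s_b-s}2\Big]_+^2=256\chi^2\chi_a\chi_b\,k_{ab}(t),\qquad k_{ab}(t)=j(t-a)j(b-t).
\end{equation}
If $0<b-a\le1/10$, then $s_b\le e^{0.1}s_a$, and symmetrically at the other end. So $\alpha\le\bar\tau/10$. It remains to write $q=\Gamma/\chi^2$ as a positive combination of such functions $k_{ab}$.

\bigskip
\textbf{Regularity.} Call a positive function \emph{tame} if its first four derivatives in $t$ are bounded in size by an absolute constant times the function itself. Positive constants are tame, and tameness is preserved by sums, products and quotients. For $s\le0.9$, the functions $s$, $\chi$ and $G$ are tame, because $\chi/s$ and $G/s^2$ are smooth and positive on $[0,0.9]$. Hence $U$, $1-U=D_3^2/(G+D_3^2)$ and $\Gamma$ are tame there.

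For $s'\le0.9$ we have $\Gamma=GU\cdot(\lambda-s'(1-U))$, with $G$ and $U$ evaluated at $s'$. The function $s'(1-U)$ is tame and at most $CD_3$, so the last factor is tame as well. Thus $q$ is tame on $\R$. In particular, its values at points a bounded distance apart are comparable.

\bigskip
\textbf{A signed representation.} Let $\mathcal W=\{(a,b):1/20\le b-a\le1/10\}$. Fix a smooth probability density $\varphi_0$ supported in $(1/20,1/10)$. Given a smooth function $e$, put $e_b(t)=e(t)\varphi_0(b-t)/j(b-t)$, which is smooth with compact support. The distribution $j'''-j'$ is half the Dirac mass at $0$, so $e_b=j*2(e_b'''-e_b')$. Multiplying by $j(b-t)$ and integrating over $b$, we get
\begin{equation}\label{eq:signed}
e=\iint_{\mathcal W}k_{ab}\,\varrho(a,b)\,da\,db,\qquad|\varrho(a,b)|\le C\max_{0\le i\le3}|e^{(i)}(a)|,
\end{equation}
where $\varrho(a,b)=2(e_b'''-e_b')(a)$.

\bigskip
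\textbf{Positivity.} The function $q_1=\iint_{\mathcal W}k_{ab}\,q(a)\,da\,db$ is the convolution of $q$ with a fixed bounded kernel of compact support. So $|q_1^{(i)}|\le Cq$ for $0\le i\le4$. Choose an absolute constant $c_0>0$ with $q_2=q-c_0q_1\ge0$.

For $0<\eta\le1/10$, let $\tilde k=k_{0\eta}/\int k_{0\eta}$ and $e=q_2-\tilde k*q_2$. By the mean value theorem, $|e^{(i)}|\le C\eta q$ for $0\le i\le3$. Fix $\eta$ so small that (\ref{eq:signed}) holds with $|\varrho(a,b)|\le c_0q(a)$. Then
\[
q=\tilde k*q_2+\iint_{\mathcal W}k_{ab}\,\big(c_0q(a)+\varrho(a,b)\big)\,da\,db .
\]
This is a positive combination of functions $k_{ab}$ with $b-a\le1/10$. Those with $a$ at bounded distance from $t$ have total coefficient at most $Cq(t)$. By (\ref{eq:capt}), the corresponding caps have total weight at most $Cq/\chi^2\le C\,\Gamma(s)/\bar s^4$. They include all caps with $|\tau-s|\le\bar s/2$. \hspace{\stretch{1}}$\square$

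\end{document}
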